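\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\def\bX{\mathbf X}\def\bL{\mathbf L}\def\bH{\mathbf H}\def\bI{\mathbf I}
\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bJ{\mathbf J}\def\bT{\mathbf T}
\def\bG{\mathbf G}\def\bN{\mathbf N}\def\bR{\mathbf R}\def\bE{\mathbf E}
\def\bOm{\boldsymbol\Omega}\def\bPi{\boldsymbol\Pi}
\def\bGa{\boldsymbol\Gamma}\def\bTh{\boldsymbol\Theta}
\def\cS{\mathcal S}\def\cV{\mathcal V}\def\cO{\mathcal O}\def\cG{\mathcal G}
\def\one{\mathbf 1}\def\R{\mathbb R}\def\Ex{\mathbb E}\def\eps{\varepsilon}

\title{Near-Optimal Active Graph-based Semi-supervised Learning\\ beyond Stieltjes Matrix Regularization}
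\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Active graph-based semi-supervised learning (AG-SSL) chooses $s$ nodes whose labels best predict all the others. Its mean squared error is supermodular when the regularizer is a Stieltjes matrix, but this class excludes iterated Laplacians and smooth Mat\'ern priors. We study all regularizers $g(\bL)$, where $\bL$ is a graph Laplacian and $g$ is nondecreasing. We prove that $s$ noiseless labels are within a constant factor of the best $s$ \emph{arbitrary linear measurements}, on every graph and for every budget, if and only if $g(2\lambda)/g(\lambda)$ is bounded. The labels can be chosen in polynomial time. This gives a constant-factor approximation algorithm for $\bL^p$ with any fixed $p$, where general methods guarantee a factor $s+1$. The guarantee persists under small noise. For unrestricted noise and every $p>1$, we show that AG-SSL with the $p$th power of a Stieltjes matrix is NP-hard to approximate within a polynomial factor.
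\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning infers the labels of $n$ nodes from a few observed ones, by penalizing signals that vary quickly across edges \cite{belkin}. In the active version (AG-SSL), the learner also decides which $s$ nodes to observe. The penalty is usually a quadratic form $g(\bL)$ in a graph Laplacian $\bL$ \cite{smola}. The choice $g(\lambda)=\lambda$ degenerates on large geometric graphs \cite{nadler}, so higher-order penalties are common. Examples are the iterated Laplacians $\bL^p$ \cite{zhou}, which also underlie spectral proxy sampling \cite{anis}, and the Mat\'ern precision matrices $(\kappa\bI+\bL)^p$ \cite{matern}.

Graph signal processing supplies a benchmark. Regard $g(\bL)$ as the precision matrix of a Gaussian prior, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\bL$. The best $s$ linear measurements are the first $s$ graph Fourier coefficients, which leave a mean squared error (MSE) of $\tau_s=\sum_{i>s}1/g(\lambda_i)$. A sampling theory for signals that are not bandlimited should say how close $s$ node samples come to $\tau_s$.

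Chen and Wei \cite{chenwei} showed that the MSE is supermodular when the precision matrix is Stieltjes; see \cite{ms,fg,fl} for noiseless versions. Greedy sampling then obtains a constant fraction of the best possible \emph{decrease} in MSE. The argument depends on signs, and supermodularity fails already for diagonally dominant matrices \cite{colbrook}. For $p>1$ the matrix $\bL^p$ is in general not Stieltjes. One can then use approximate supermodularity, with constants that depend on the instance \cite{chamon}, or general column selection. The latter guarantees an MSE of $(s+1)\tau_s$, a factor that is sharp for general covariance matrices \cite{drvw,gs}. It improves when the eigenvalues decay smoothly, but not at abrupt drops \cite{dkm}. On graphs these drops matter most, since they occur when the budget is close to the number of communities. Sampling of bandlimited signals in that regime is studied in \cite{tremblay}.

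In this paper we show that the factor $s+1$ can be replaced by a constant on every graph. If $g(2\lambda)\le 2^pg(\lambda)$ with $p\ge1$, then one can find in polynomial time exactly $s$ nodes with
\[
\mathrm{MSE}\le (Cp)^p\,(\tau_s+n\sigma^2),
\]
where $\sigma^2$ is the noise variance and $C$ is an absolute constant (Theorem~\ref{thm:main}). Nothing is assumed about the weights, the spectrum or the budget. Neither the growth condition on $g$ nor the dependence on noise can be dropped (Section~\ref{sec:limits}). The constant $C$ obtained here is very large, and we report no experiments.

The proof replaces supermodularity by a structural fact. If only $j$ eigenvalues lie above $\lambda_k$ and within a constant factor of it, then the graph has $k-O(j)$ disjoint communities (Theorem~\ref{thm:clusters}). We sample one node per community and leave the few remaining dimensions to the method of Guruswami and Sinop \cite{gs}. The closest structural result that we know is due to Lee, Oveis Gharan and Trevisan \cite{lot}. It requires a gap polylogarithmic in $k$ and loses a constant fraction of the $k$ sets. We borrow their localization of the spectral embedding. Iterative refinement of a family of sets appears in \cite{ot}. Alternating extension with error reduction, so that constants do not accumulate, follows the pattern of Kitaev's work on almost idempotent channels \cite{kitaev}.

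\section{Problem formulation}

Let $\cV$ be a set of $n$ nodes. Let $\bX$ be an irreducible Stieltjes matrix: it is symmetric positive semidefinite, its off-diagonal entries are non-positive, and the nonzero ones form a connected graph. The unnormalized and normalized Laplacians of a connected graph are examples. Denote the eigenvalues of $\bX$ by $\lambda_1<\lambda_2\le\dots\le\lambda_n$.

Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. For $p\ge1$, call $g$ \emph{$p$-doubling} if $g(2\lambda)\le2^pg(\lambda)$ for all $\lambda$. This implies
\begin{equation}\label{eq:doubling}
g(a\lambda)\le(2a)^pg(\lambda),\qquad a\ge1.
\end{equation}
The signal has a zero-mean Gaussian prior, possibly improper, with precision $\bOm_0=g(\bX)$. It is observed on a nonempty set $\cS$ with independent $\mathcal N(0,\sigma^2)$ noise. As in \cite{chenwei}, the objective is the MSE of the posterior mean,
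\[
f(\cS)=\tr\big(\bOm_0+\sigma^{-2}\diag(\one_\cS)\big)^{-1}.
\]
For $\sigma=0$ it is the trace of the inverse of the principal submatrix of $\bOm_0$ on $\cV\setminus\cS$. The task is to minimize $f(\cS)$ subject to $|\cS|=s$, where $1\le s<n$.

Put $\mu_i=1/g(\lambda_i)$ and $\tau_k=\sum_{i>k}\mu_i$. Any $s$ linear measurements add a matrix of rank at most $s$ to the precision. By eigenvalue interlacing their MSE is at least $\tau_s$. In particular $f(\cS)\ge\tau_s$.

\section{Main Results}

Replacing $\bX$ by $\bX-\lambda_1\bI$ and $g$ by $g(\cdot+\lambda_1)$ preserves $\bOm_0$ and the doubling property, so we assume $\lambda_1=0$. By the Perron--Frobenius theorem, $\bX$ has a positive null vector $u$. We divide signals entrywise by $u$ and use the inner product $\langle x,y\rangle=\sum_v\pi_vx_vy_v$ with $\pi_v=u_v^2$. This isometry preserves the sampling problem, and we keep the name $\bX$ for the transformed operator. Now $\bX\one=0$, and $\langle x,\bX x\rangle$ is a non-negative combination of the terms $(x_v-x_w)^2$. Norms, adjoints and projections in this section refer to this inner product. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

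\subsection{Communities at a spectral gap}

Fix $t>0$. The operator $\bH=e^{-t\bX}$ has non-negative entries, satisfies $\bH\one=\one$, and has eigenvalues $\alpha_i=e^{-t\lambda_i}$. With the symmetric weights $a_{vw}=\pi_v\bH_{vw}$, define
\[
E(x)=\langle x,(\bI-\bH)x\rangle=\sum_{\{v,w\}}a_{vw}(x_v-x_w)^2,\qquad \partial B=E(\one_B).
\]
A \emph{$\rho$-cluster} is a nonempty set $B$ with $\partial B\le\rho\,\pi(B)$. If the functions $x_i$ have disjoint supports, each pair $\{v,w\}$ meets at most two of them. Hence
\begin{equation}\label{eq:pinch}
E\Big(\sum_ix_i\Big)\le2\sum_iE(x_i),
\end{equation}
and the same holds for the form $\langle x,\bX x\rangle$.

Let $\eps$ be a sufficiently small absolute constant and put $\eta=16\sqrt\eps$. In this subsection, constants in $O(\cdot)$ do not depend on $\eps$. We say that $\bH$ has a \emph{$(k,j)$-gap} if $k+j\le n$ and
\[
\alpha_k\ge1-\eps,\qquad \alpha_i\le\eps\quad\text{for all }i>k+j.
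\]
We assume such a gap throughout this subsection. Let $\bP$ project onto the first $k+j$ eigenvectors, and put $\bQ=\bI-\bP$.

For a family of $q$ disjoint $\eta$-clusters, let $W$ be the span of their indicators and $\bPi$ the projection onto $W$. By \eqref{eq:pinch}, $E(y)\le2\eta\|y\|^2$ on $W$. Also $E(y)\ge(1-\eps)\|\bQ y\|^2$ and $\langle y,\bH\bP y\rangle\ge(1-\eps)\|y\|^2-E(y)$. Therefore
\begin{equation}\label{eq:W}
\|\bQ y\|^2\le3\eta\|y\|^2,\qquad \|\bH\bP y\|\ge\tfrac12\|y\|\qquad(y\in W).
\end{equation}
The next three lemmas find new clusters, merge them with the old ones, and restore their quality.

\begin{lemma}\label{lem:new}
Suppose that $d=k-q>j$, and let $\gamma=0.003$. There are at least $d/240$ disjoint $O(\sqrt\eps)$-clusters $D$ with $\|(\bI-\bPi)\one_D\|^2\ge\gamma\,\pi(D)$.
\end{lemma}
\begin{proof}
Choose $d$ orthonormal functions that are orthogonal to $W$ and lie in the span of the first $k$ eigenvectors. Let $F_v\in\R^d$ list their values at $v$. Then
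\[
\sum_v\pi_vF_vF_v^T=\bI,\qquad \sum_{\{v,w\}}a_{vw}|F_v-F_w|^2\le\eps d.
\]
Give $v$ the mass $m_v=\pi_v|F_v|^2$, so the total mass is $d$. For nodes of positive mass, write $\hat F_v=F_v/|F_v|$ and $c_{vw}=\hat F_v\cdot\hat F_w$. Every unit vector $z\in\R^d$ satisfies
\begin{equation}\label{eq:spread}
\sum_wm_w(\hat F_w\cdot z)^2=1.
\end{equation}

We first show that the directions $\hat F_v$ concentrate in small caps. Let $\ell=201$ and $\Psi_v=|F_v|\hat F_v^{\otimes\ell}$, with $\Psi_v=0$ if $F_v=0$. Since $1-c^\ell\le\ell(1-c)$ on $[-1,1]$, we have $|\Psi_v-\Psi_w|^2\le\ell|F_v-F_w|^2$. The operator $(\bG x)_v=\sum_w\pi_w(\Psi_v\cdot\Psi_w)x_w$ is positive semidefinite with trace $d$, and
\[
(1-\eps)\tr(\bG\bQ)\le\tr\bG(\bI-\bH)\le\ell\eps d.
\]
Since $\ell$ is odd, $c^\ell\le(1+c)/2$ on $[-1,1]$. Moreover $\sum_{v\in B}\pi_vF_v=0$ for each old cluster $B$. Hence
\[
\tr(\bG\bPi)=\sum_B\frac{1}{\pi(B)}\sum_{v,w\in B}\pi_v\pi_w|F_v||F_w|c_{vw}^\ell
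\le\sum_B\frac{\big(\sum_{v\in B}\pi_v|F_v|\big)^2}{2\pi(B)}\le\frac d2 .
\]
By \eqref{eq:W}, $\bP W$ has dimension $q$, and its projection $\bPi'$ satisfies $\|\bPi'-\bPi\|\le\sqrt{3\eta}$. Thus $\tr\bG(\bP-\bPi')\ge0.4d$ for small $\eps$. The projection $\bP-\bPi'$ has rank $d+j\le2d$, so Cauchy--Schwarz gives
\[
\sum_{v,w}m_vm_wc_{vw}^{2\ell}=\|\bG\|_F^2\ge0.08d.
\]
By \eqref{eq:spread}, the pairs with $|c_{vw}|<0.99$ contribute at most $0.99^{400}d<0.02d$.

Let $N_v$ be the mass of $\{w:|c_{vw}|\ge0.99\}$. We have shown $\sum_vm_vN_v\ge0.06d$, and \eqref{eq:spread} gives $N_v\le1.03$. So the nodes with $N_v\ge0.02$ have mass at least $d/30$. Choose a maximal set of such nodes with pairwise $|c_{vw}|<1/2$. By \eqref{eq:spread} each chosen node excludes mass at most $4$, so at least $d/120$ are chosen. For each, pick the sign of $z=\pm\hat F_v$ so that $\{w:\hat F_w\cdot z\ge0.99\}$ has mass at least $0.01$, and define
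\[
b_w=\big(F_w\cdot z-0.9|F_w|\big)_+ .
\]
These functions have disjoint supports, because $2\arccos0.9<\arccos\frac12$. Each has $\|b\|\ge0.009$. Each is a $2$-Lipschitz function of $F$, so their energies $E(b)$ sum to at most $8\eps d$. At least $d/240$ of them therefore have $E(b)\le1920\eps$.

Fix such a $b$. The function $w\mapsto F_w\cdot z$ has norm one, is orthogonal to $W$, and is at least $9b$ on the support of $b$. Hence $\|(\bI-\bPi)b\|\ge9\|b\|^2$, which gives $\|(\bI-\bPi)b\|^2>2\gamma\|b\|^2$. Let $D_\theta=\{b^2>\theta\}$. Integrating over $\theta>0$,
\begin{gather*}
\int\pi(D_\theta)\,d\theta=\|b\|^2,\qquad
\int\partial D_\theta\,d\theta\le\sqrt{2E(b)}\,\|b\|\le\xi\|b\|^2,\\
\int\|(\bI-\bPi)\one_{D_\theta}\|^2\,d\theta\ge\|(\bI-\bPi)b\|^2,
\end{gather*}
where $\xi=7000\sqrt\eps$. The second bound is Cauchy--Schwarz. For the third, write the variance on each old cluster as a sum over pairs and use $|b_v^2-b_w^2|\ge(b_v-b_w)^2$. Outside the old clusters the two sides agree. Consequently some $D=D_\theta$ satisfies
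\[
\pi(D)\ge\|(\bI-\bPi)\one_D\|^2>\gamma\,\pi(D)+\gamma\,\partial D/\xi ,
\]
and this set has both required properties.
\end{proof}

\begin{lemma}\label{lem:merge}
Under the assumptions of Lemma~\ref{lem:new}, there are at least $q+d/480$ disjoint $\frac18$-clusters.
\end{lemma}
\begin{proof}
The old sets $B$ and the new sets $D$ are all $\rho^2$-clusters for some $\rho=O(\eps^{1/4})$. We may assume $\rho\le\gamma/256$. A nonempty cell $Y=B\cap D$ is \emph{loose in $B$} if $\sum_{v\in Y,w\notin B}a_{vw}>\rho\,\pi(Y)$, and likewise for $D$. The cells that are loose in a set make up at most a fraction $\rho$ of its $\pi$-measure. A cell that is loose in neither of its sets is an \emph{atom}. Atoms are $2\rho$-clusters.

For each old or new set $U$, obtain $U^*$ by deleting its atoms and the cells that are loose in $U$. The atoms and the sets $U^*$ are pairwise disjoint. The boundary $\partial$ is subadditive and $\partial Y\le\pi(Y)$ for every $Y$, so
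\[
\partial U^*\le(\rho^2+2\rho+\rho)\pi(U)\le4\rho\,\pi(U).
\]
Keep all atoms, and keep $U^*$ if $\pi(U^*)\ge\gamma\pi(U)/8$. Every kept set is a $\frac18$-cluster. If $U^*$ is not kept, then atoms cover at least a fraction $1-\gamma/4$ of $U$.

Form the bipartite graph on the old and new sets whose edges are the atoms. A component with $a$ old and $b$ new sets contains at least $a+b-1$ atoms. We claim that it supplies at least $a+b/2$ kept sets. This is clear if $b\ge2$. If $b=0$, it is one old set $B$ without atoms, and $B^*$ is kept. If $b=1$, it is a star centered at a new set $D$. If no $U^*$ in the star were kept, the union $B'$ of its old sets would satisfy
\[
\|(\bI-\bPi)\one_D\|^2\le\pi(D\triangle B')\le\Big(\frac\gamma4+\frac{\gamma/4}{1-\gamma/4}\Big)\pi(D)<\gamma\,\pi(D),
\]
a contradiction. So the star supplies at least $a+1$ sets. Summing over components proves the lemma.
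\end{proof}

\begin{lemma}\label{lem:polish}
From $q'$ disjoint $\frac18$-clusters one obtains at least $q'-j/\eps$ disjoint $\eta$-clusters.
\end{lemma}
\begin{proof}
Let $\bR$ project onto eigenvectors $k+1,\dots,k+j$. Since $\sum_B\|\bR\one_B\|^2/\pi(B)\le j$, all but at most $j/\eps$ of the sets satisfy $\|\bR\one_B\|^2\le\eps\pi(B)$. For such a set, let $\chi=\bH\one_B$. Expanding in eigenvectors gives $E(\chi)\le2\eps\pi(B)$.

Let $B_\theta=\{\chi>\theta\}$ for $\theta\in[\frac12,\frac34]$. Markov's inequality, applied to $\sum_{v\in B}\pi_v(1-\chi_v)=\partial B$ and to $\sum_v\pi_v\chi_v=\pi(B)$, gives $\pi(B)/2\le\pi(B_\theta)\le2\pi(B)$. By Cauchy--Schwarz over the pairs that meet $B_{1/2}$,
\[
\int_{1/2}^{3/4}\partial B_\theta\,d\theta\le\sqrt{\pi(B_{1/2})E(\chi)}\le2\sqrt\eps\,\pi(B).
\]
So some $B_\theta$ is a $16\sqrt\eps$-cluster. These sets are disjoint because the functions $\chi$ sum to at most one.
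\end{proof}

We now fix $\eps$, and put $C_0=480/\eps$ and $M=\eps^{-1}\ln(1/\eps)$.

\begin{theorem}\label{thm:clusters}
If $\bH$ has a $(k,j)$-gap, then there are at least $k-C_0j$ disjoint $\eta$-clusters.
\end{theorem}
\begin{proof}
Start from the empty family. While $d=k-q>C_0j$, Lemmas~\ref{lem:merge} and~\ref{lem:polish} replace it by a family of at least $q+d/480-j/\eps>q$ disjoint $\eta$-clusters. This ends after at most $k$ rounds.
\end{proof}

In particular, a constant ratio $\lambda_{k+1}\ge M\lambda_k>0$ gives $k$ clusters at $t=\eps/\lambda_k$, however large $k$ is.

\subsection{Sampling one node per community}\label{sec:sample}

Let $B_1,\dots,B_q$ be disjoint $\eta$-clusters and put $\chi_i=\bH\one_{B_i}$. The \emph{core} of $B_i$ is $\{v\in B_i:\chi_i(v)\ge0.9\}$. By Markov's inequality it has measure at least $\pi(B_i)/2$. Fix a set $\cO$ of $h$ \emph{omitted} indices. For each $i\notin\cO$, independently draw a node $v_i$ from the core with probability proportional to $\pi$. Let $\cS_0$ be the set of these nodes.

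The matrix $(\chi_l(v_i))_{i,l\notin\cO}$ is non-negative, has row sums at most $1$, and has diagonal entries at least $0.9$. So for any signal $z$, the equations $\sum_{l\notin\cO}c_l\chi_l(v_i)=z(v_i)$ have a unique solution. Define
\[
\bT z=\sum_{l\notin\cO}c_l\one_{B_l},\qquad \bJ=\bH\bT .
\]
Then $\bJ z=0$ if $z$ vanishes on $\cS_0$, and $\bJ\chi_l=\chi_l$ for $l\notin\cO$.

\begin{lemma}\label{lem:interp}
For every fixed $z$,
\[
\|\bJ z\|_\infty\le\tfrac54\max_i|z(v_i)|,\qquad \Ex\|\bT z\|^2\le4\|z\|^2,\qquad \Ex\|(\bI-\bJ)z\|^2\le9\|z\|^2 .
\]
\end{lemma}
\begin{proof}
Put $y_i=\frac{10}9|z(v_i)|$, $\bN_{ii}=0$, and $\bN_{il}=\frac{10}9\chi_l(v_i)$ for $l\ne i$. Then $|c|\le y+\bN|c|$ entrywise. The row sums of $\bN$ are at most $\frac19$, so those of $\bG=\sum_{m\ge0}\bN^m$ are at most $\frac98$. Thus $|c|\le\bG y$. This proves the first bound and gives $c_i^2\le\frac98\sum_l\bG_{il}y_l^2$.

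Decompose each walk counted by $\bG_{il}$ into a path of distinct indices and one closed walk at each index of the path. The closed walks at an index have total weight at most $\frac98$. Hence
\[
\bG_{il}\le\sum_{m\ge0}\ \sum_{\substack{i=i_0,\dots,i_m=l\\ \text{distinct}}}\big(\tfrac98\big)^{m+1}\bN_{i_0i_1}\cdots\bN_{i_{m-1}i_m}.
\]
The factors in a term, together with $y_l^2$, depend on different samples and are therefore independent. Since each core has at least half the measure of its cluster,
\[
\sum_i\pi(B_i)\,\Ex\bN_{il}\le\tfrac{20}9\partial B_l\le\tfrac{20}9\eta\,\pi(B_l),\qquad
\sum_l\pi(B_l)\,\Ex y_l^2\le\tfrac{200}{81}\|z\|^2 .
\]
Take expectations, drop the distinctness condition, and sum over $i_0,i_1,\dots$ in turn. This gives
\[
\Ex\|\bT z\|^2=\Ex\sum_i\pi(B_i)c_i^2\le\tfrac{25}8\sum_{m\ge0}\big(\tfrac52\eta\big)^m\|z\|^2\le4\|z\|^2 .
\]
The last bound follows from $\|\bH\|\le1$ and Minkowski's inequality.
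\end{proof}

To meet the budget exactly, we sometimes have to omit clusters. Call $B_i$ \emph{$\nu$-fast} if $\langle x,\bX x\rangle\ge\nu\|x\|^2$ for all $x$ supported on $\{\chi_i>\frac12\}$. These regions are disjoint. By \eqref{eq:pinch} and the Courant--Fischer theorem,
\begin{equation}\label{eq:slow}
\#\{i:B_i\text{ is not $\nu$-fast}\}\le\#\{i:\lambda_i<2\nu\}.
\end{equation}
Define $\bGa$ on $\R^\cO$ by $\bGa e_i=(\one_{B_i}-\bT\chi_i)/\sqrt{\pi(B_i)}$. The two terms have disjoint supports, so $\Ex\|\bGa\|_F^2\le5h$. The range of $\bH\bGa$ consists of signals that the samples miss. We show that a fixed fraction of its dimensions have a substantial high-frequency part, which the prior controls.

\begin{lemma}\label{lem:omit}
Suppose that all omitted clusters are $\nu$-fast and $\|\bGa\|_F^2\le20h$. Let $\bR$ project onto the eigenvectors with $\lambda_i\ge\nu/100$, and let $\beta=(\nu t)^2/64000$. There is a subspace $\cG\subseteq\R^\cO$ of dimension at least $\beta h$ on which $\|\bR\bH\bGa c\|\ge2\beta^2\|\bH\bGa c\|$.
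\end{lemma}
\begin{proof}
For $i\in\cO$, let $\psi_i=\chi_i-\bJ\chi_i$. Since $\chi_i\le0.1$ on $\cS_0$, Lemma~\ref{lem:interp} gives $\|\psi_i-\chi_i\|_\infty\le\frac18$. So $\varphi_i=(\psi_i-\frac58)_+$ is supported on $\{\chi_i>\frac12\}$ and is at least $0.15$ on the core. In particular $\|\varphi_i\|\ge\sqrt{\pi(B_i)}/10$. As $\varphi_i$ is a nondecreasing $1$-Lipschitz function of $\psi_i$,
\[
\langle\varphi_i,\bX\psi_i\rangle\ge\langle\varphi_i,\bX\varphi_i\rangle\ge\nu\|\varphi_i\|^2 .
\]
The functions $\varphi_i/\|\varphi_i\|$ are orthonormal and $\bH\bGa e_i=\psi_i/\sqrt{\pi(B_i)}$. Hence $\|\bX\bH\bGa\|_*\ge h\nu/10$. The frequencies below $\nu/100$ contribute at most $(\nu/100)\sqrt h\,\|\bGa\|_F\le h\nu/20$. Using also $\|\bX\bH\|\le1/t$, we obtain
\[
\|\bX\bR\bH\bGa\|_*\ge h\nu/20,\qquad \|\bX\bR\bH\bGa\|_F^2\le20h/t^2 .
\]
The singular values of $\bX\bR\bH\bGa$ that are at least $\nu/40$ thus sum to at least $h\nu/40$. By Cauchy--Schwarz there are at least $2\beta h$ of them. At most $\beta h$ singular values of $\bGa$ exceed $\sqrt{20/\beta}$. So on some subspace $\cG$ of dimension at least $\beta h$,
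\[
\Big(\frac\nu{40}\Big)^2\frac\beta{20}\|\bGa c\|^2\le\|\bX\bR\bH\bGa c\|^2=\langle\bR\bH\bGa c,\bX^2\bH\bGa c\rangle\le t^{-2}\|\bR\bH\bGa c\|\,\|\bGa c\| .
\]
The claim follows because $\|\bH\bGa c\|\le\|\bGa c\|$.
\end{proof}

\subsection{Bound on the objective function}

We use the following theorem of Guruswami and Sinop \cite{gs}. For any matrix and any $m\le s'$, one can choose $s'$ columns in polynomial time so that the squared Frobenius error of projecting onto them is at most $\frac{s'+1}{s'+1-m}$ times that of the best rank-$m$ approximation. For the square root of a covariance matrix, the first error is the trace of the conditional covariance given the chosen coordinates.

\begin{lemma}\label{lem:complete}
Let $\sigma=0$ and $\bOm_0\succ0$. Let $Z$ be the space of signals that vanish on $\cS_0$, and let $m\le s'=s-|\cS_0|$. Suppose that $\bN\succeq0$ and $\|x\|^2\le\langle x,\bN x\rangle$ on a subspace of codimension at most $m$ in $Z$. Then $\cS_0$ extends to a set $\cS$ of size $s$ with
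\[
f(\cS)\le\frac{s'+1}{s'+1-m}\,\tr(\bN\bOm_0^{-1}).
\]
\end{lemma}
\begin{proof}
Let $x_1,x_2,\dots$ be an orthogonal eigenbasis for the compression of $\bOm_0$ to the subspace, scaled so that $\langle x_i,\bOm_0x_i\rangle=1$. The posterior covariance given $\cS_0$ is the inverse of the compression of $\bOm_0$ to $Z$. By interlacing, its eigenvalues after the $m$ largest sum to at most
\[
\sum_i\|x_i\|^2\le\sum_i\langle x_i,\bN x_i\rangle\le\tr(\bN\bOm_0^{-1}).
\]
The last step holds because the vectors $\bOm_0^{1/2}x_i$ are orthonormal. Now apply \cite{gs}.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every irreducible Stieltjes matrix $\bX$, every $p$-doubling $g$, every $\sigma\ge0$ and every $1\le s<n$, some set $\cS$ of size $s$ satisfies
\[
f(\cS)\le(Cp)^p(\tau_s+n\sigma^2).
\]
\end{theorem}
\begin{proof}
\emph{Reductions.} Let $\omega=1/\max_vf(\{v\})$. Every posterior precision is at least $\omega\bI$. So replacing $g$ by $g+\omega$ changes $f$ by a factor of at most $2$, lowers $\tau_s$, and preserves doubling. We may thus assume $\bOm_0\succ0$.

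The signal plus noise at all nodes has precision $\tilde g(\bX)$, where $\tilde g=g/(1+\sigma^2g)$ is again $p$-doubling. Its spectral tail is $\tau_s+(n-s)\sigma^2$, and its noiseless objective $\tilde f$ satisfies $f(\cS)\le\tilde f(\cS)+s\sigma^2$. We may thus assume $\sigma=0$.

\emph{The cutoff.} Put $\Lambda=(4Mp/\eps)^p$. Let $r$ be the largest integer in $[1,s+1]$ with $r\mu_{s+2-r}\le\Lambda\tau_s$; note that $r=1$ qualifies. Put $k_0=s+1-r$. Then
\begin{equation}\label{eq:tail}
r\mu_{k_0+1}\le\Lambda\tau_s,\qquad \tau_{k_0}\le2\Lambda\tau_s .
\end{equation}
If $k_0\le1$, then \cite{gs} with $m=k_0$ gives $f(\cS)\le2\tau_{k_0}$ and we are done. Otherwise $\lambda_{k_0}>0$, and we set $\lambda=\min\{\lambda_{k_0+1},2M\lambda_{k_0}\}$.

For $i>s$ and $a=\lambda_i/\lambda$, inequality \eqref{eq:doubling} gives $g(\lambda_i)\le(4Ma)^pg(\lambda_{k_0})$. Hence $e^{-\eps a}\le\Lambda\mu_i/\mu_{k_0}$. Maximality of $r$ gives $\Lambda\tau_s/\mu_{k_0}<r+1$. Adding the $r-1$ indices in $(k_0,s]$, we get
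\begin{equation}\label{eq:heat}
\sum_{i>k_0}e^{-\eps\lambda_i/\lambda}\le2r .
\end{equation}

\emph{The clusters.} Let $k_1$ be the number of eigenvalues below $\lambda/M$, so $1\le k_1\le k_0$. Let $K$ be a large even integer, to be chosen in terms of $\eps$ only.

In \emph{Case 1}, $k_0-k_1\le Kr$. Take $t=\eps M/\lambda$. Then $\bH$ has a $(k,j)$-gap with $k=k_1$ and $j=k_0-k_1$. By \eqref{eq:heat}, $\|\bH\bQ\|_F^2\le2\eps r$. Apply Theorem~\ref{thm:clusters} and omit no cluster, so $h=0$.

In \emph{Case 2}, $k_0-k_1>Kr$. Then $\lambda_{k_0}\ge\lambda/M$, which forces $\lambda=\lambda_{k_0+1}$. Take $t=\eps/\lambda$. By \eqref{eq:heat}, $\bH$ has a $(k,j)$-gap with $k=k_0$ and $j\le2r/\eps$, and $\|\bH\bQ\|_F^2\le2r$. Apply Theorem~\ref{thm:clusters} and put $\nu=\lambda/(2M)$. By \eqref{eq:slow}, the number of $\nu$-fast clusters is at least $Kr-C_0j\ge Kr/2$. Omit exactly $h=Kr/2$ of them. Here $\nu t=\eps/(2M)$, so the number $\beta$ in Lemma~\ref{lem:omit} does not depend on $K$.

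In both cases draw $\cS_0$ as in Section~\ref{sec:sample}. By Lemma~\ref{lem:interp} and Markov's inequality, with probability at least $\frac14$,
\begin{equation}\label{eq:good}
\|\bGa\|_F^2\le20h,\quad
\|(\bI-\bJ)\bH\bQ\|_F^2\le36\|\bH\bQ\|_F^2,\quad
\|(\bI-\bJ)\bQ\bOm_0^{-1/2}\|_F^2\le36\tau_{k_0}.
\end{equation}
Fix such an outcome. In Case 2, take $\cG$ and $\bR$ from Lemma~\ref{lem:omit}, put $\kappa=1/(2\beta^2)$, and let $\bP'$ project onto $\bR\bH\bGa\cG$. In Case 1, put $\cG=\{0\}$, $\kappa=0$ and $\bP'=0$. In either case
\begin{equation}\label{eq:kappa}
\|\bH\bGa c\|\le\kappa\|\bP'\bH\bGa c\|\qquad(c\in\cG).
\end{equation}

\emph{Signals that vanish on $\cS_0$.} Let $\delta=1/(4+4\kappa)$. Let $m'$ be the number of singular values of $(\bI-\bJ)\bH\bQ$ above $\delta$, so $m'\le36\|\bH\bQ\|_F^2/\delta^2$. We impose three groups of linear conditions on $x\in Z$.
\begin{enumerate}
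\item Require $\bP x=\bH\bP y$ for some $y\in W$. By \eqref{eq:W} these are at most $k+j-q$ conditions, $y$ is a linear function of $x$, and $\|y\|\le2\|x\|$.
\item Require $y$ to be orthogonal to the $m'$ leading right singular vectors of $(\bI-\bJ)\bH\bQ$.
\item Let $c\in\R^\cO$ list the coefficients of $y$ on the normalized indicators of the omitted clusters. Require $c\in\cG$. These are $h-\dim\cG$ conditions.
\end{enumerate}
For such an $x$ we have $x=\bH y-\bH\bQ y+\bQ x$ and $\bJ x=0$. Applying $\bI-\bJ$ gives $x=\bH\bGa c+e$, where
\[
e=(\bI-\bJ)(\bQ x-\bH\bQ y),\qquad \|e\|\le\|(\bI-\bJ)\bQ x\|+2\delta\|x\| .
\]
By \eqref{eq:kappa}, $\|x\|\le\kappa\|\bP'x\|+(1+\kappa)\|e\|$. Since $2\delta(1+\kappa)=\frac12$,
\[
\|x\|^2\le8(1+\kappa)^2\big(\|\bP'x\|^2+\|(\bI-\bJ)\bQ x\|^2\big)=:\langle x,\bN x\rangle .
\]
In Case 2, the range of $\bP'$ has dimension at most $h$ and contains only frequencies at least $\lambda/(200M)$. By \eqref{eq:doubling} and \eqref{eq:tail},
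\[
\tr(\bP'\bOm_0^{-1})\le h(400M)^p\mu_{k_0+1}\le K(400M)^p\Lambda\tau_s .
\]
With \eqref{eq:good}, this gives $\tr(\bN\bOm_0^{-1})\le(C'p)^p\tau_s$ in both cases, for an absolute constant $C'$.

\emph{The budget.} The number of conditions is at most $m=k+j-q+m'+h-\dim\cG$. The remaining budget is $s'=s-q+h$. Since $s+1=k_0+r$,
\[
s'+1-m=r+(k_0-k-j)-m'+\dim\cG .
\]
In Case 1, $m'\le1152\eps r\le r/2$, so this quantity is at least $r/2$. In Case 2 it is at least $r-j-m'+\beta Kr/2$. There $j+m'=O(r)$ with a constant independent of $K$, so a large $K$ makes it at least $r$. In particular $m\le s'$.

Finally, $q\ge k-C_0j$ gives $s'+1=r+k_0-q+h=O(r)$ in both cases. The factor in Lemma~\ref{lem:complete} is therefore bounded by an absolute constant, which proves the theorem.
\end{proof}

\subsection{Proposed AG-SSL algorithm}

Algorithm~\ref{alg} collects the steps of the proof. We count exact real operations, given the values $g(\lambda_i)$, and treat symmetric eigendecompositions and exponentials as polynomial-time primitives.

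\begin{algorithm}[h]
\caption{Community-based AG-SSL}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\bX$, $g$, $p$, $\sigma$, budget $s$
\State \textbf{Output:} sampling set $\cS$
\State Make the reductions of Theorem~\ref{thm:main}, compute $r$ and $k_0$, and set $\cS_0=\varnothing$
\If{$k_0\ge2$}
\State Choose $t$, $k$, $j$, $h$ according to Case 1 or Case 2
\State Build clusters by repeating Lemmas~\ref{lem:new}--\ref{lem:polish}, and omit $h$ fast ones
\State Draw $\cS_0$, one node per remaining core, until \eqref{eq:good} holds
\EndIf
\State Extend $\cS_0$ to $s$ nodes by applying \cite{gs} to the posterior covariance
\end{algorithmic}
\end{algorithm}

There are at most $n$ rounds of clustering, each consisting of linear algebra and sweeps over level sets. The tensors $\Psi_v$ appear only in the analysis. The expected number of draws of $\cS_0$ is at most four. Hence the expected running time is polynomial in $n$.

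\begin{cor}
Let $\cS$ be the output of Algorithm~\ref{alg} and $\cS^*$ an optimal set of size $s$. If $n\sigma^2\le\tau_s$, then
\[
f(\cS)\le2(Cp)^p\tau_s\le2(Cp)^pf(\cS^*).
\]
\end{cor}

The condition holds for noiseless labels. It also holds for the choice $\sigma^2=1/\tr\bOm_0$ used in the experiments of \cite{chenwei} whenever $s\le n-\sqrt n$, because $\tau_s\ge(n-s)^2/\tr\bOm_0$ by Cauchy--Schwarz.

\section{Limits of the guarantee}\label{sec:limits}

\subsection{Growth of the regularizer}

\begin{theorem}\label{thm:iff}
Let $\sigma=0$ and $\bOm_0=g(\bL)$, with $\bL$ the unnormalized Laplacian. The ratio $\min_{|\cS|=s}f(\cS)/\tau_s$ is bounded over all connected weighted graphs and all budgets if and only if $\sup_{\lambda>0}g(2\lambda)/g(\lambda)<\infty$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Conversely, take the complete bipartite graph with $n/2$ nodes on each side and edge weights $2\lambda/n$. Its eigenvalues are $0$, $\lambda$ and $2\lambda$. The last is simple, and its eigenvector has entries $\pm n^{-1/2}$. For $s=n-1$ we have $\tau_s=1/g(2\lambda)$, while
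\[
f(\cV\setminus\{v\})=\frac1{g(\bL)_{vv}}\ge\frac1{g(\lambda)+g(2\lambda)/n}.
\]
Letting $n\to\infty$ shows that any bound on the ratio is at least $g(2\lambda)/g(\lambda)$.
\end{proof}

For $\bL^p$ with $p\ge1$, the best constant therefore lies between $2^p$ and $(Cp)^p$.

\subsection{Unrestricted noise}

For $0<p\le1$ the matrix $\bX^p$ is again Stieltjes, so $f$ is supermodular at every noise level \cite{chenwei}. For $p>1$, noise allows AG-SSL to encode sparse regression. We adapt Natarajan's reduction from exact cover \cite{natarajan}, using the ordinary Euclidean inner product.

\begin{theorem}\label{thm:hard}
For every $p>1$ there is $c>0$ such that minimizing $f(\cS)$ over $|\cS|=s$ within a factor $n^c$ is NP-hard, for $\sigma=1$ and $\bOm_0=\bX^p$ with $\bX$ an irreducible Stieltjes matrix.
\end{theorem}
\begin{proof}
Given $\ell$ triples in $\{1,\dots,3q\}$, it is NP-hard to decide whether $q$ of them cover all elements \cite{gj}. Let $\bE$ have rows $0,\dots,\ell$ and columns $0,\dots,3q$. Row $0$ is all ones, and the other rows are the indicators of the triples. On vectors $(y,z)\in\R^{3q+1}\times\R^{\ell+1}$, let $\bX_1$ be the matrix of the form
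\[
\|z-\bE y\|^2+\sum_a\sum_{e<e'}\bE_{ae}\bE_{ae'}(y_e-y_{e'})^2 .
\]
The products $y_ey_{e'}$ cancel. So $\bX_1$ is an irreducible Stieltjes matrix with null vector $(\one,\bE\one)$. Let $w$ be its dimension. Below, $\poly$ denotes a polynomial in $w$ that depends only on $p$.

Put $\zeta=w^{-b}$ for a large integer $b=b(p)$, and put $\gamma=\zeta^{\lceil p\rceil}$ and $N=(\gamma\zeta)^{-2}$. Let the diagonal matrix $\bTh$ multiply $y_0$ by $\gamma$, the other $y_e$ by $\zeta$, and $z$ by $1$. Let $\bX_2=\bTh\bX_1\bTh$. Let $\iota$ be the isometry that replaces $y_0$ by $N$ coordinates equal to $y_0/\sqrt N$. The instance is
\[
\bX=\iota\bX_2\iota^T+N(\bI-\iota\iota^T),\qquad s=q+1 .
\]
This matrix is rational, irreducible and Stieltjes, and $n\le2N$. On $\{y_0=0\}$ the form of $\bX_1$ is at least $\|z-\bE y\|^2+\|y\|^2$. Hence the second eigenvalue of $\bX_2$ is at least $\zeta^2/\poly$.

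Suppose that a cover exists. Sample $z_0$ and the nodes $z_a$ of the cover, and let $\xi(x)=z_0-\sum_az_a$, summed over the cover. A unit eigenvector $\phi_i$ of $\bX_2$ with eigenvalue $\lambda_i$ satisfies
\[
(1-\lambda_i)\xi(\phi_i)=\gamma\,\phi_i(y_0).
\]
The positive null vector has $\phi_1(y_0)\ge\frac12$, so $\xi(\phi_1)\ge\gamma/2$. Estimate the signal by $\iota\phi_1/\xi(\phi_1)$ times the observed value of $\xi$. This reproduces the null component, and so
\[
f(\cS)\le\sum_{i=2}^w\lambda_i^{-p}\Big(1+\frac{\xi(\phi_i)^2}{\xi(\phi_1)^2}\Big)+\frac{s}{\xi(\phi_1)^2}+N^{1-p}\le\frac{\poly}{\gamma^2}.
\]
Here we used $|\xi(\phi_i)|\le2\gamma$ when $\lambda_i\le\frac12$, and $\xi(\phi_i)^2\le s$ otherwise.

Suppose that no cover exists, and let $|\cS|=s$. If $z_0\notin\cS$, put $\bar y=\one_{\{0\}}$. If $z_0\in\cS$, each of the other $q$ samples involves at most three elements. So for some element $e$, neither $y_e$ nor any triple containing $e$ is sampled. In this case put $\bar y=\one_{\{0\}}-\one_{\{e\}}$.

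Let $x=\gamma\bTh^{-1}(\bar y,\bE\bar y)$. Then $\|x\|\ge1$, and $\iota x$ vanishes on $\cS$ except at copies of $y_0$. Its squared entries on $\cS$ sum to at most $s/N=s\gamma^2\zeta^2$. The $z$-part of $\bX_2x$ is zero, so
\[
x^T\bX_2x\le\poly\cdot\gamma^2,\qquad x^T\bX_2^2x\le\poly\cdot\gamma^2\zeta^2 .
\]
Put $\rho=\min\{p-1,1\}$. H\"older's inequality for $p\le2$, and $\|\bX_2\|\le\poly$ for $p>2$, give $x^T\bX_2^px\le\poly\cdot\gamma^2\zeta^{2\rho}$. The Rayleigh quotient of the posterior precision at $\iota x$ then shows that $f(\cS)\ge\zeta^{-2\rho}/(\poly\cdot\gamma^2)$.

For large $b$, the optimal values in the two cases differ by a factor greater than $\zeta^{-\rho}\ge n^c$, where $c=\rho/(2\lceil p\rceil+3)$.
\end{proof}

\section{Conclusion}

We determined the nondecreasing spectral regularizers for which $s$ noiseless labels match the best $s$ linear measurements up to a constant on every graph. They are exactly the doubling ones, and for these a good sampling set can be found in polynomial time without supermodularity. With unrestricted noise, every power $p>1$ makes the problem hard to approximate. It remains open whether $(Cp)^p$ can be lowered to $C^p$ with a practical constant, and whether Theorem~\ref{thm:hard} holds when $\bX$ must be an unnormalized Laplacian.

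\end{document}
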